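\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\obar}{\bar{O}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\prf}{\noindent{\bf Proof. }}

\begin{document}

\begin{center}
{\large\bf CAUCHY-LIKE AND PELLET-LIKE RESULTS\\ FROM A $2\times 2$ DETERMINANT}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give short proofs of Melman's Cauchy-like and Pellet-like theorems for the zeros of a monic complex polynomial of degree at least three. The squared companion matrix, its scalings, and the scalar and block Gershgorin theorems are replaced by an estimate of one $2\times2$ determinant. The one theorem that involves a matrix norm assumes a diagonalizable $2\times2$ coefficient. We prove it for the subordinate norms that assign to a diagonal matrix the largest modulus of its entries, and we show that it is false for arbitrary subordinate norms.
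\vskip 0.15cm
\noindent{\bf Key words:} polynomial zeros, root squaring, Cauchy, Pellet
\vskip 0.15cm
\noindent{\bf AMS(MOS) subject classification:} 12D10, 15A18, 30C15
\end{abstract}

\section{Introduction}

The moduli of the coefficients of $p(z)=z^{\ell}+b_{\ell-1}z^{\ell-1}+\dots+b_0$ give information about its zeros through two classical theorems.

\begin{theorem}
{\bf (Cauchy)} (\cite[Th.~(27,1)]{Marden})
If $s>0$ satisfies $s^{\ell}=\sum_{j<\ell}|b_j|s^j$, then no zero of $p$ has modulus greater than $s$.
\end{theorem}

\begin{theorem}
{\bf (Pellet)} (\cite[Th.~(28,1)]{Marden})
Let $0<k<\ell$, and suppose that $|b_k|x^k=x^{\ell}+\sum_{j<\ell,\,j\neq k}|b_j|x^j$ has positive solutions $x_1<x_2$. Then $k$ zeros of $p$ have modulus at most $x_1$, and the others have modulus at least $x_2$.
\end{theorem}

Melman \cite{M} found three theorems of the same kind, which performed considerably better in his experiments. His Theorem~3.1 bounds all the zeros, and his Theorems~4.1 and~4.2 isolate one or two of them. To prove them he squares the companion matrix, triangularizes its last block, and applies two one-parameter families of diagonal similarities. He then follows the discs of Gershgorin's theorem \cite{G}, or of its block version \cite{FV}, as the parameter varies. He remarks that the results seem hard to reach without such tools.

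Our purpose is to prove all three theorems directly. We write the polynomial whose zeros are the squares of those of $p$ as a $2\times2$ determinant, and we use the fact that this determinant cannot vanish when its diagonal dominates. The estimate is made at the modulus of the zero itself, so there is no scaling parameter to optimize. The Cauchy-like theorem is then immediate. All six parts of the Pellet-like theorems follow from a single count of the zeros inside a circle, which also covers discs that touch. The only analytic result needed is the argument principle.

One qualification is necessary. In \cite{M}, the norm in Theorem~4.2 is allowed to be any subordinate norm, but the proof uses the property
\begin{equation}\label{norm}
\|\diag(d_1,d_2)\|=\max\{|d_1|,|d_2|\}\qquad(d_1,d_2\in\mathbb{C}).
\end{equation}
This holds for the $1$-norm, the $\infty$-norm, and the $2$-norm used in the computations of \cite{M}. We assume (\ref{norm}) for that theorem, and we show by an example that it cannot be dropped.

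The inclusion regions are Melman's, and our ingredients have well-known sources. The identity in Lemma~\ref{identity} is the root-squaring step of Dandelin, Lobachevsky, and Graeffe (see \cite{H}). The matrix polynomial that appears there was obtained in \cite[Theorem 4.1]{M13} from the squared companion matrix, and a different reformulation is verified by determinants in \cite{M17}. Lemma~\ref{estimate} consists of the diagonal dominance and Bauer--Fike \cite{BF} arguments in dimension two. Counting zeros by deformation goes back to Gershgorin. The work closest to ours in method is that of Bindel and Hood \cite[Lemma 2.1, Theorem 3.1]{BH}, who apply dominance and deformation to analytic matrix functions without linearizing them. None of these results is assumed below.

Section~2 contains the notation and three lemmas. The Cauchy-like results are proved in Section~3 and the Pellet-like results in Section~4. Section~5 gives two examples.

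\section{Preliminaries}

We write $\obar(a;r)$ for the closed disc with center $a$ and radius $r$, and we count zeros with multiplicity. Let $p$ be a monic complex polynomial of degree $\ell\geq3$. Put $m=\lceil \ell/2\rceil$, $n=2m$, and
\[
q(z)=z^{n-\ell}p(z)=z^n+a_{n-1}z^{n-1}+\dots+a_0,\qquad a_{-1}=0 .
\]
The following data are those of \cite{M}. Let
\[
A_j=\begin{pmatrix}-a_{2j}&a_{n-1}a_{2j}-a_{2j-1}\\-a_{2j+1}&a_{n-1}a_{2j+1}-a_{2j}\end{pmatrix}\qquad(0\leq j\leq m-1),
\]
let $S$ be any nonsingular matrix for which $S^{-1}A_{m-1}S$ is upper triangular, and write $T_j=S^{-1}A_jS$ as
\[
T_{m-1}=\begin{pmatrix}\alpha&\gamma\\0&\beta\end{pmatrix},\qquad
T_j=\begin{pmatrix}v_{2j}&w_{2j}\\v_{2j+1}&w_{2j+1}\end{pmatrix}\quad(0\leq j\leq m-2).
\]
For $x>0$, set
\begin{align*}
\rho_1(x)&=\sum_{k=0}^{n-3}\frac{|v_k|}{x^{n-2-k}},&
\rho_2(x)&=\frac{|\gamma|}{x}+\sum_{k=0}^{n-3}\frac{|w_k|}{x^{n-1-k}},\\
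\sigma_1(x)&=\sum_{j=0}^{m-2}\frac{|v_{2j}|+|v_{2j+1}|}{x^{m-1-j}},&
\sigma_2(x)&=|\gamma|+\sum_{j=0}^{m-2}\frac{|w_{2j}|+|w_{2j+1}|}{x^{m-1-j}},\\
\tau(x)&=\sum_{j=0}^{m-2}\frac{\|T_j\|}{x^{m-1-j}}.&&
\end{align*}
To treat all cases together, we put $\alpha_1=\alpha$, $\alpha_2=\beta$, and let $(R_1,R_2)$ be any one of the following pairs:
\begin{itemize}
\item[(I)] $R_i(x)=\rho_i(\sqrt{x})$;
\item[(II)] $R_i(x)=\sigma_i(x)$;
\item[(III)] $R_1(x)=R_2(x)=\tau(x)$, provided that $\gamma=0$ and that the norm is subordinate and satisfies (\ref{norm}).
\end{itemize}
Each $R_i$ is a sum of terms $cx^{-s}$ with $c,s\geq0$, so it is nonnegative, nonincreasing, and convex.

Now let $D=\diag(\alpha,\beta)$, and for $\lambda\neq0$ and $0\leq t\leq1$ define
\[
E(\lambda)=\begin{pmatrix}0&\gamma\\0&0\end{pmatrix}+\sum_{j=0}^{m-2}\frac{T_j}{\lambda^{m-1-j}},\qquad
G_t(\lambda)=\det\Bigl(\lambda^{m-1}\bigl(\lambda I-D-tE(\lambda)\bigr)\Bigr).
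\]
Then $G_t$ is a monic polynomial of degree $n$ in $\lambda$ whose coefficients are continuous in $t$, and $G_0(\lambda)=\lambda^{n-2}(\lambda-\alpha)(\lambda-\beta)$.

\begin{lemma}\label{identity}
The zeros of $G_1$ are the squares of the zeros $z_1,\dots,z_n$ of $q$.
\end{lemma}

\prf
Write $q(z)=f(z^2)+zg(z^2)$. The matrix defining $G_1$ is $\lambda^mI-\sum_{j<m}T_j\lambda^j$, which is similar to
\[
\lambda^mI-\sum_{j<m}A_j\lambda^j=
\begin{pmatrix}f(\lambda)&\lambda g(\lambda)-a_{n-1}f(\lambda)\\ g(\lambda)&f(\lambda)-a_{n-1}g(\lambda)\end{pmatrix}.
\]
(In the upper right entry, the terms of degree $m$ cancel.) The determinant is $f(\lambda)^2-\lambda g(\lambda)^2$. Since $n$ is even, $G_1(z^2)=q(z)q(-z)=\prod_k(z^2-z_k^2)$. \qed

\begin{lemma}\label{estimate}
If $0\leq t\leq1$, $\lambda\neq0$, and $G_t(\lambda)=0$, then $|\lambda-\alpha_i|\leq tR_i(|\lambda|)$ for $i=1$ or $i=2$.
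\end{lemma}

\prf
Put $x=|\lambda|$ and suppose that $|\lambda-\alpha_i|>tR_i(x)$ for both $i$. We show that $\lambda I-D-tE(\lambda)$ is nonsingular.

Let $\kappa=\sqrt{x}$ in case (I) and $\kappa=1$ in case (II). Since $|\lambda^{m-1-j}|=x^{m-1-j}=(\sqrt{x})^{n-2-2j}$, the triangle inequality shows that the entries of $E(\lambda)$ satisfy
\[
|e_{11}|+\kappa|e_{21}|\leq R_1(x),\qquad |e_{22}|+\kappa^{-1}|e_{12}|\leq R_2(x).
\]
Hence
\[
|\lambda-\alpha-te_{11}|>t\kappa|e_{21}|,\qquad |\lambda-\beta-te_{22}|>t\kappa^{-1}|e_{12}| .
\]
Multiplying these two inequalities shows that the determinant is not zero.

In case (III) we have $\|E(\lambda)\|\leq\tau(x)$, so (\ref{norm}) gives
\[
\|t(\lambda I-D)^{-1}E(\lambda)\|\leq \frac{t\tau(x)}{\min_i|\lambda-\alpha_i|}<1,
\]
and the matrix is again nonsingular. \qed

\medskip
The last lemma is needed only for the Pellet-like results.

\begin{lemma}\label{count}
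Let $\Gamma$ be a circle that avoids $0$, $\alpha$, $\beta$, and on which $|\lambda-\alpha_i|\geq R_i(|\lambda|)$ for $i=1,2$. Then for $0\leq t<1$, the polynomial $G_t$ has no zeros on $\Gamma$ and has as many zeros inside $\Gamma$ as $G_0$.
\end{lemma}

\prf
On $\Gamma$ we have $|\lambda-\alpha_i|>t|\lambda-\alpha_i|\geq tR_i(|\lambda|)$, so $G_t\neq0$ there by Lemma~\ref{estimate}. The argument principle expresses the number of zeros inside $\Gamma$ as an integral of $G_t'/G_t$. This integer is continuous in $t\in[0,1)$, and therefore constant. \qed

\section{Cauchy-like results}

\begin{theorem}\label{TC}
{\rm(\cite[Theorem 3.1]{M})}
Let $p$ be a monic complex polynomial of degree $\ell\geq3$. With the notation of Section~2, let $r_1,r_2,s_1,s_2$ be the positive zeros of, respectively,
\begin{align*}
\psi_1(x)&=x^n-|\alpha|x^{n-2}-\sum_{k=0}^{n-3}|v_k|x^k,\\
\psi_2(x)&=x^{n+1}-|\beta|x^{n-1}-|\gamma|x^{n-2}-\sum_{k=0}^{n-3}|w_k|x^k,\\
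\varphi_1(x)&=x^m-|\alpha|x^{m-1}-\sum_{j=0}^{m-2}\bigl(|v_{2j}|+|v_{2j+1}|\bigr)x^j,\\
\varphi_2(x)&=x^m-\bigl(|\beta|+|\gamma|\bigr)x^{m-1}-\sum_{j=0}^{m-2}\bigl(|w_{2j}|+|w_{2j+1}|\bigr)x^j,
\end{align*}
where the zero is taken to be $0$ if the polynomial is a monomial. Then every zero $z$ of $p$ satisfies
\[
\text{\bf (a)}\quad |z|\leq\max\{r_1,r_2\},\qquad\qquad
\text{\bf (b)}\quad |z|\leq\bigl(\max\{s_1,s_2\}\bigr)^{1/2}.
\]
\end{theorem}

\prf
We may assume that $z\neq0$. By Lemmas~\ref{identity} and~\ref{estimate},
\[
|z|^2\leq|\alpha_i|+R_i(|z|^2)\qquad\text{for $i=1$ or $i=2$.}
\]
After clearing denominators, this reads $\psi_i(|z|)\leq0$ in case (I) and $\varphi_i(|z|^2)\leq0$ in case (II). Each of the four polynomials has only nonpositive coefficients after the leading one, so it is positive to the right of its designated zero. Thus $|z|\leq r_i$ in case (I) and $|z|^2\leq s_i$ in case (II). \qed

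\medskip
The two bounds therefore come from the same determinant, with the two weights $\kappa=|z|$ and $\kappa=1$.

\section{Pellet-like results}

The next theorem contains both Pellet-like theorems of \cite{M}. The correspondence is given after the proof.

\begin{theorem}\label{TP}
Let $p$ be a monic complex polynomial of degree $\ell\geq3$, and let $(R_1,R_2)$ be one of the pairs {\rm(I)--(III)}, where {\rm(III)} requires $\gamma=0$ and a subordinate norm satisfying {\rm(\ref{norm})}. For $x>0$ and $i=1,2$, put
\[
B_0(x)=\obar(0;x),\qquad B_i(x)=\obar\bigl(\alpha_i;R_i(x)\bigr).
\]
If $x+R_i(x)=|\alpha_i|$ has two positive solutions (a double solution counts as two), let $H_i$ be the closed interval between them. Otherwise let $H_i=\emptyset$.

\smallskip\noindent{\bf (a)} If $H_1\cap H_2=[\mu_1,\mu_2]\neq\emptyset$, then the squares of $\ell-2$ zeros of $p$ lie in $B_0(\mu_1)$, and the squares of the remaining two lie in $B_1(\mu_2)\cup B_2(\mu_2)$. In particular, no zero $z$ satisfies
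\[
\mu_1<|z|^2<\min_i\bigl(|\alpha_i|-R_i(\mu_2)\bigr).
\]
If also $|\alpha-\beta|>R_1(\mu_2)+R_2(\mu_2)$, then one of these two squares lies in $B_1(\mu_2)$ and the other in $B_2(\mu_2)$.

\smallskip\noindent{\bf (b)} If $y\in H_i$ and $|\alpha-\beta|>R_1(y)+R_2(y)$, then the square of one zero of $p$ lies in $B_i(y)$, and the squares of the remaining $\ell-1$ lie in $B_0(y)\cup B_{3-i}(y)$.
\end{theorem}

\prf
If $H_i\neq\emptyset$, then $R_i$ is not constant, and so it is positive. By convexity,
\begin{equation}\label{H}
0<R_i(y)\leq|\alpha_i|-y\qquad(y\in H_i).
\end{equation}
In particular, $|\lambda|\geq y$ on $B_i(y)$ for $y\in H_i$. Since $R_1$ and $R_2$ are nonincreasing, Lemma~\ref{estimate} also gives, for any $y>0$,
\begin{equation}\label{outer}
G_t(\lambda)=0,\quad |\lambda|\geq y\quad\Longrightarrow\quad\lambda\in B_1(y)\cup B_2(y).
\end{equation}
We first fix $t<1$ and prove the assertions for the zeros of $G_t$, with $n$ in place of $\ell$.

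\smallskip\noindent{\bf (b)} On the boundary of $B_i(y)$ we have $|\lambda|\geq y$, and hence
\[
|\lambda-\alpha_i|=R_i(y)\geq R_i(|\lambda|),\qquad
|\lambda-\alpha_{3-i}|>R_{3-i}(y)\geq R_{3-i}(|\lambda|).
\]
Lemma~\ref{count} applies to this circle, and the only zero of $G_0$ inside it is the simple zero $\alpha_i$. So $G_t$ has exactly one zero in $B_i(y)$. By (\ref{outer}), the others lie in $B_0(y)\cup B_{3-i}(y)$.

\smallskip\noindent{\bf (a)} For $y\in[\mu_1,\mu_2]$, Lemma~\ref{count} applies to the circle $|\lambda|=y$, because (\ref{H}) gives $|\lambda-\alpha_i|\geq|\alpha_i|-y\geq R_i(y)>0$ there. So $G_t$ has $n-2$ zeros with $|\lambda|<\mu_1$ and two with $|\lambda|>\mu_2$. By (\ref{outer}), these two lie in $B_1(\mu_2)\cup B_2(\mu_2)$. Under the additional hypothesis the two discs are disjoint. By (b), each then contains a zero, which has modulus at least $\mu_2$ and is therefore one of these two.

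\smallskip
In each case we have listed the zeros of $G_t$ so that the $k$th lies in a compact set independent of $t$. Let $t\to1$ along a sequence for which the lists converge. The limiting list lies in the same sets and consists of the zeros of $G_1$, which are $z_1^2,\dots,z_n^2$ by Lemma~\ref{identity}. This proves the theorem for even $\ell$. For odd $\ell$, we delete the extra zero of $q$ at the origin. It belongs to the group of $n-2$ in (a) and to the group of $n-1$ in (b), since $0\notin B_i(y)$ for $y\in H_i$. \qed

\medskip
The results of \cite{M} are expressed through the intervals $I_i$, $J_i$, $K_i$ between the positive zeros of, respectively,
\begin{align*}
\chi_i(x)&=x^{n-3+i}\bigl(x^2+\rho_i(x)-|\alpha_i|\bigr),\\
\omega_i(x)&=x^{m-1}\bigl(x+\sigma_i(x)-|\alpha_i|\bigr),\\
\Omega_i(x)&=x^{m-1}\bigl(x+\tau(x)-|\alpha_i|\bigr).
\end{align*}
Taking $y$ in part (b) to be the right endpoint of $H_i$, we recover them as follows.
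\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c}
Pair & $H_i$ & Part (a) gives & Part (b) gives\\ \hline
(I) & $\{x^2:x\in I_i\}$ & \cite[Th.~4.1(a1)]{M} & \cite[Th.~4.1(a2)]{M}\\
(II) & $J_i$ & \cite[Th.~4.1(b1)]{M} & \cite[Th.~4.1(b2)]{M}\\
(III) & $K_i$ & \cite[Th.~4.2(a)]{M} & \cite[Th.~4.2(b)]{M}
\end{tabular}
\end{center}
Theorem~4.2(a) of \cite{M} also states that $K_1\subseteq K_2$ when $|\alpha|\leq|\beta|$ and $K_1\neq\emptyset$. This holds because $x+\tau(x)$ is then at most $|\beta|$ on $K_1$ and tends to infinity both as $x\to0$ and as $x\to\infty$.

\medskip\noindent{\bf Remarks.}
\begin{itemize}
\item Part (b) does not need the hypothesis, made in \cite{M}, that the two intervals are disjoint.
\item If $\mu_1<\mu_2$, the two sets in (a) are disjoint, so the counts are exact. The same is true in (b) when $y$ is interior to $H_i$. If $H_i$ is not a single point and $y$ is its right endpoint, then $B_i(y)$ still contains exactly one square: apply (b) also to a slightly smaller $y'$, and note that $B_i(y)\subseteq B_i(y')$.
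\item We have read evident misprints in the statements of \cite{M} as its preliminaries and proofs require. For example, the $(2,2)$ entry of $A_j$ contains $a_{2j+1}$, and the two discs at the end of part (b1) are those centered at $\alpha$ and $\beta$.
\end{itemize}

\section{Numerical examples}

Since the regions are those of \cite{M}, the comparisons reported there apply unchanged. We add two exact examples concerning the formulation of Theorem~\ref{TP}.

\medskip\noindent{\bf Example 1: touching discs.}
For $p(z)=(z^2-1)^2$ we have $A_1=2I$ and $A_0=-I$. With $S=I$ and the pair (II), $R_1(x)=R_2(x)=1/x$ and $H_1=H_2=\{1\}$. The discs $\obar(0;1)$ and $\obar(2;1)$ touch at $1$, where all four squares lie. Thus, when the discs touch, the theorem assigns the squares to the discs, and a square may belong to both.

\medskip\noindent{\bf Example 2: the condition on the norm.}
Let $p(z)=z^3+z^2-18z+24$. Then
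\[
A_1=\begin{pmatrix}18&-42\\-1&19\end{pmatrix},\qquad
A_0=\begin{pmatrix}0&0\\-24&24\end{pmatrix},
\]
and we may take
\[
S=\begin{pmatrix}7&-6\\1&1\end{pmatrix},\qquad
T_1=\begin{pmatrix}12&0\\0&25\end{pmatrix},\qquad
T_0=\frac{24}{13}\begin{pmatrix}6\\7\end{pmatrix}\begin{pmatrix}-6&7\end{pmatrix}.
\]
For the vector norm $\|u\|=\max\{|6u_1-7u_2|,\,|7u_1-6u_2|\}$ we have $\|T_0u\|=24\,|6u_1-7u_2|$, so the subordinate norm of $T_0$ is $24$. Hence $\tau(x)=24/x$ and $K_1=[6-2\sqrt3,\,6+2\sqrt3]\subseteq K_2$. If part (a) of Theorem~\ref{TP}, or of Theorem~4.2 in \cite{M}, held for this norm, then no zero would satisfy $6-2\sqrt3<|z|^2<6+2\sqrt3$. But $p(2)=0$. Condition (\ref{norm}) therefore cannot be omitted.

\end{document}
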